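# Error exponents of tests based on large dimensional general Fisher matrices under polynomial tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Bai and Yao used their central limit theorem for general Fisher matrices to approximate the power of the likelihood ratio test for the equality of two $p\times p$ covariance matrices. At a fixed alternative, their formula gives a type II error $e^{-\Theta(p^2)}$. We study how small this error can actually be, for real populations with independent components, known means, and sample sizes larger than and proportional to $p$. For Student-type components and a diagonal covariance ratio, every test based on the Fisher eigenvalues and valid for Gaussian data has error at least $e^{-Cp\log p}$. Over populations with a bounded moment of order $\alpha>4$, the minimax error of eigenvalue tests at $\Sigma_1=\tau\Sigma_2$ is $p^{-(\alpha/2-1+o(1))p}$, for every $\tau$ outside an explicit interval. For the likelihood ratio test with Student-type components and generic population eigenvectors, we find a sharp threshold at which the speed changes from $p\log p$ to $p^2$.

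## 1 Introduction

Let $B_1,B_2$ be the sample covariance matrices of two independent samples with population covariances $\Sigma_1,\Sigma_2$. The classical tests of $H_0:\Sigma_1=\Sigma_2$ are functions of the eigenvalues of the Fisher matrix
$$F=B_1B_2^{-1}.$$
We call any such test, possibly randomized, a *spectral test*.

When the dimension is proportional to the sample sizes, null distributions of linear spectral statistics of $F$ were obtained in [1, 16]. Zheng, Bai and Yao [17] extended this central limit theorem (CLT) to unequal covariances in order to compute power. Their Section 5.1 approximates the type II error of the likelihood ratio test (LRT) by
$$\Phi\Big(-\frac{p\,(\ell_H-\ell_0+o(1))}{v}\Big).\tag{1.1}$$
Here $\ell_H$ and $\ell_0$ are the limits of the statistic divided by $p$ under the alternative and the null, and $v^2$ is its limiting variance. A CLT supports (1.1) only up to an additive $o(1)$. At a fixed alternative (1.1) is itself $e^{-\Theta(p^2)}$, so the CLT does not tell us whether this order is right, or whether any spectral test achieves it.

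Later work includes non-Gaussian null limits for likelihood ratio statistics [8], the phase transition of spiked Fisher matrices [15], and Gaussian power envelopes for rank-one alternatives [11]. Error exponents for a Gaussian one-sample rank-one problem are given in [4]. The closest probabilistic results are the large deviation principles of Bordenave and Caputo [5] and Groux [9] for Wigner and sample covariance matrices with stretched exponential tails. We borrow their idea that $O(p)$ entries of size $\sqrt p$ can move the whole spectrum. Their results concern the weak topology, whereas a spectral test may use arbitrarily fine features of the eigenvalues.

This paper has three main results.

1. For Student-type components and diagonal alternatives, no spectral test valid for Gaussian data has an error below $e^{-Cp\log p}$.
2. Over a bounded-moment class, we find the exact minimax exponent for diagonal alternatives with at most one population eigenvalue on each side of 1, of any multiplicity, lying beyond the phase transition. The exponent depends on the alternative only through the rank of $\Sigma_1-\Sigma_2$.
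3. For the LRT with Student-type components and generic eigenvectors, the order of (1.1) is right above an explicit threshold and wrong below it.

Section 2 gives the assumptions and a formula for $\ell_H$. Section 3 treats general spectral tests, and Section 4 treats the LRT. Section 5 lists what remains open. The proofs are in the Appendix.

## 2 The model and its limiting spectral distribution

Let $X$ and $Y$ be real matrices of sizes $p\times n_1$ and $p\times n_2$, whose entries are all independent with mean 0 and variance 1. Put
$$S_1=\frac{XX^\top}{n_1},\quad S_2=\frac{YY^\top}{n_2},\quad B_i=\Sigma_i^{1/2}S_i\Sigma_i^{1/2},\quad M=\Sigma_2^{-1/2}\Sigma_1^{1/2},$$
and let $n=n_1+n_2$ and $w_i=n_i/n$. The eigenvalues $\lambda_1,\dots,\lambda_p$ of $F$ are those of the pair $(MS_1M^\top,S_2)$, that is, of $MS_1M^\top S_2^{-1}$. Let $t_1,\dots,t_p$ be the eigenvalues of $T=MM^\top$. We call the alternative *diagonal* if $M$ is diagonal. This includes $\Sigma_1=\tau\Sigma_2$ with arbitrary $\Sigma_2$.

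The first two assumptions below hold throughout. The third is used only where stated.

**Assumption [A].** $p/n_i\to y_i\in(0,1)$ for $i=1,2$.

**Assumption [B].** The $t_i$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to $H$.

**Assumption [S].** The entries have a fixed common law with a finite fourth moment and a density at least $c(1+|x|)^{-\alpha-1}$, for some $c>0$ and $\alpha>4$.

The standardized Student law with $\alpha>4$ degrees of freedom satisfies [S]. Every law satisfying [S] meets the moment and Lindeberg conditions of [17]. Positive constants $c,C$ do not depend on $p$, and all bounds are for sufficiently large $p$.

By Theorem 2.1 and Remark 2.1 of [17], the empirical distribution of the $\lambda_i$ converges to a law $U_H$, which satisfies the following equation. If
$$e(z)=\int\frac{\lambda\,dU_H(\lambda)}{z-\lambda},\qquad a=1+y_1e,\qquad b=1-y_2-y_2e,\qquad \omega=\frac{zb}{a},$$
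then for nonreal or negative $z$,
$$e=\int\frac{t\,dH(t)}{\omega-t}.\tag{2.1}$$
The function $m_0$ of [17] is $-\omega$. The null law $U_0=U_{\delta_1}$ is continuous, with support $[\theta_-^2,\theta_+^2]$, where
$$\theta_\pm=\frac{1\pm h}{1-y_2},\qquad h^2=y_1+y_2-y_1y_2 .$$
The numbers $\theta_\pm$ are the phase transition points for finitely many spikes [15].

Up to a deterministic additive constant, the LRT statistic of [17], for known means, is
$$L_n=\sum_{i=1}^p f_n(\lambda_i),\qquad f_n(x)=\log(w_1x+w_2)-w_1\log x .$$
The function $f_n$ decreases on $(0,1]$, increases on $[1,\infty)$, and satisfies
$$\max\{0,\,c|\log x|-C\}\le f_n(x)\le|\log x|.\tag{2.2}$$
Write $f=\lim f_n$ and $\ell_H=\int f\,dU_H$. Let $y_0=y_1y_2/(y_1+y_2)$, and let $\mu(y)=-1-\frac{1-y}{y}\log(1-y)$ be the logarithmic moment of the Marchenko–Pastur law. The null value of $\ell_H$ is
$$\ell_0=\mu(y_0)-\frac{y_0}{y_1}\mu(y_1)-\frac{y_0}{y_2}\mu(y_2)>0.$$

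**Proposition 2.1.** *We have*
$$\ell_H-\ell_0=\min_{\theta>0}\Big\{\int f(\theta t)\,dH(t)+\frac{1-y_0}{y_0}f(\theta)\Big\}.$$
*In particular, $\ell_H>\ell_0$ unless $H=\delta_1$.*

This preparatory result is a form of the known deterministic equivalents for log-determinants; compare [7].

## 3 Lower bounds for all spectral tests

Fix a level $\gamma\in(0,1)$. Let $P_0$ be the law of the eigenvalues under $H_0$ with Gaussian entries. The *Gaussian size* of a spectral test is its rejection probability under $P_0$.

**Theorem 3.1.** *Assume [S] and a diagonal alternative. There is a constant $C$ such that every spectral test of Gaussian size at most $\gamma$ has type II error at least $e^{-Cp\log p}$.*

When $H\neq\delta_1$, the LRT attains this speed, by Theorem 4.1(i) below.

To identify the constant we use a minimax formulation. Fix $\alpha>4$ and $K>\mathbb E|N(0,1)|^\alpha$. For each $p$, let $\mathcal P$ be the class of laws of $(X,Y)$ with independent standardized entries that have densities and $\alpha$-th absolute moments at most $K$. Define
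$$\beta_n^*=\inf_\varphi\ \sup_{\mathcal P}\ \mathbb E\,(1-\varphi),$$
where the expectation is taken under the given alternative. The infimum is over spectral tests whose null rejection probability is at most $\gamma$ throughout $\mathcal P$.

**Theorem 3.2.** *Consider a diagonal alternative.*

(i) *There is a sequence $\delta_n\to0$, not depending on the alternative, such that the test rejecting when*
$$\sup_x\Big|\frac1p\#\{i:\lambda_i\le x\}-U_0((0,x])\Big|>\delta_n\tag{3.1}$$
*has size tending to zero and type II error at most*
$$\exp\Big\{-\Big[\Big(\frac\alpha2-1\Big)H\big(\mathbb R\setminus[\theta_-,\theta_+]\big)-o(1)\Big]p\log p\Big\},$$
*both uniformly over $\mathcal P$.*

(ii) *Suppose all $t_i\in\{\tau_1,1,\tau_2\}$ for fixed $0<\tau_1<1<\tau_2$, and let $r=\#\{i:t_i\ne1\}$. There is a member of $\mathcal P$ under which every spectral test of Gaussian size at most $\gamma$ has type II error at least*
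$$\exp\{-(\alpha/2-1)\,r\log p-Cp\}.$$

(iii) *If in (ii) we have $\tau_1<\theta_-$, $\tau_2>\theta_+$ and $r/p\to\varrho$, then*
$$\lim_{p\to\infty}\frac{-\log\beta_n^*}{p\log p}=\Big(\frac\alpha2-1\Big)\varrho .$$

**Remark 3.1.** For $\Sigma_1=\tau\Sigma_2$ with fixed $\tau\notin[\theta_-,\theta_+]$, the optimal exponent is $\alpha/2-1$. Moving $\tau$ further from 1 does not improve it, and neither does multiplying both sample sizes by a fixed factor.

**Remark 3.2.** The population in (ii) has i.i.d. entries, whose law depends on $p$ and has fourth moment $3+o(1)$. The fourth-cumulant corrections in the CLT of [17] therefore do not detect it.

## 4 Application to the power function of the likelihood ratio test

Let the LRT accept when $L_n\le q_n$, where $q_n/p\to\ell_0$. This includes the critical value of [17]. Denote its type II error by $\beta_n$, and put
$$\Delta_H=\min_{\theta>0}\int f(\theta t)\,dH(t).$$
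Thus $\Delta_H$ measures how far the two population covariances are from being proportional.

**Theorem 4.1.** *Assume [S] and $H\ne\delta_1$.*

(i) *For every $M$, we have $e^{-Cp^2}\le\beta_n\le e^{-cp\log p}$.*

(ii) *If $M$ is diagonal, or if $M$ is arbitrary and $\Delta_H<\ell_0$, then*
$$\beta_n\ge\exp\{-(\alpha-2)\,p\log p-Cp\}.$$

(iii) *Suppose $\Delta_H>\ell_0$ and*
$$M=O\,\mathrm{diag}(\sqrt{t_i})\,O^\top.\tag{4.1}$$
*Then $\beta_n\le e^{-cp^2}$ for all $O\in SO(p)$ outside a set of Haar measure at most $e^{-cp^2}$.*

The threshold has a simple meaning. With $2p$ large entries, $S_1$ and $S_2$ can both be made nearly scalar, which brings $L_n/p$ down to $\Delta_H$. The next proposition shows that no choice of $S_1,S_2$ made without knowing $O$ does better. For positive definite $A,D$, put
$$\Psi(A,D)=\log\det(w_1MAM^\top+w_2D)-w_1\log\det(MAM^\top)-w_2\log\det D,$$
so that $L_n=\Psi(S_1,S_2)$.

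**Proposition 4.1.** *Let $M$ be given by (4.1), with $O$ Haar distributed. For every $\varepsilon>0$ there is $c>0$ such that*
$$\sup_{A,D\succ0}\ \mathbb P_O\big(\Psi(A,D)\le p(\Delta_H-\varepsilon)\big)\le e^{-cp^2}.$$

No bound on the condition numbers of $A$ and $D$ is required.

**Example.** Take $y_1=y_2=\frac12$ and Student entries. Let half of the $t_i$ equal $\tau>1$ and half equal $1/\tau$. Then
$$\ell_0=\log\frac{32}{27},\qquad \Delta_H=\log\frac{\tau^{1/2}+\tau^{-1/2}}2 .$$
For generic eigenvectors, $-\log\beta_n$ has order $p\log p$ when $\tau<\tau_*$ and order $p^2$ when $\tau>\tau_*$, where $\tau_*=\big((32+\sqrt{295})/27\big)^2\approx3.32$. For diagonal $M$ it has order $p\log p$ for every $\tau>1$, and no spectral test of Gaussian size at most $\gamma$ improves this order.

## 5 Concluding remarks

In the CLT of [17], the population eigenvectors affect only the fourth-cumulant terms. Under polynomial tails, they can change the speed at which the type II error decays.

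We have not determined the minimax constant when some $t_i\neq1$ lie in $[\theta_-,\theta_+]$, or when several distinct eigenvalues lie on the same side of 1. The exact exponents of the LRT and the boundary case $\Delta_H=\ell_0$ are also open.

## A Appendix: Proofs

### A.1 Proof of Proposition 2.1

In this subsection $w_i$ denotes its limit $y_0/y_i$. For $s\ge0$, let $\Lambda(s)=\int\log(\lambda+s)\,dU_H$ and
$$\tilde\Lambda(s)=\min_{a,b>0}\Big\{\int\log(at+sb)\,dH+\frac{a-1-\log a}{y_1}+\frac{b-1-\log b}{y_2}\Big\}.$$
The expression in braces is strictly convex and coercive in $(\log a,\log b)$. Its critical point satisfies
$$a=1-y_1j,\qquad b=1-y_2(1-j),\qquad j=\int\frac{at}{at+sb}\,dH .$$
By (2.1) at $z=-s$, these equations hold with $j=\int\lambda(\lambda+s)^{-1}dU_H$. Hence $\tilde\Lambda'(s)=(1-j)/s=\Lambda'(s)$.

Multiplicativity of determinants gives $\Lambda(0)=\int\log t\,dH+\mu(y_1)-\mu(y_2)$. Therefore $\Lambda-\tilde\Lambda$ is a constant that does not depend on $H$.

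Now $\ell_H=\log w_1+\Lambda(w_2/w_1)-w_1\Lambda(0)$. Substituting $a=\theta b$, we find that up to a constant independent of $H$, $\ell_H$ equals
$$\min_{\theta,b>0}\Big\{\int f(\theta t)\,dH+\frac{b(w_1\theta+w_2)}{y_0}-\frac{1-y_0}{y_0}(w_1\log\theta+\log b)\Big\}.$$
The optimal $b$ is $(1-y_0)/(w_1\theta+w_2)$. This gives the formula up to a constant, which is fixed by taking $H=\delta_1$. The minimum in the formula is attained, and $f$ vanishes only at 1, so the last assertion follows. ∎

### A.2 Some useful lemmas

We use four standard facts.

- **(F1)** If $x$ has independent coordinates bounded by $B$, a convex 1-Lipschitz function of $x$ differs from its median by more than $u$ with probability at most $4e^{-cu^2/B^2}$ [14].
- **(F2)** A function of a Haar matrix in $SO(p)$ that is 1-Lipschitz for the Frobenius norm differs from its mean by more than $u$ with probability at most $2e^{-cpu^2}$ [12, Chapter 5].
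- **(F3)** For i.i.d. entries with a finite fourth moment, the extreme eigenvalues of $S_i$ converge to $(1\pm\sqrt{y_i})^2$ [2, Chapter 5].
- **(F4)** If $0\le\psi\le1$, then $\mathbb E_Q\psi\ge\exp\{-(\mathrm{KL}(P\|Q)+\log2)/\mathbb E_P\psi\}$. This follows from the data processing inequality.

**Lemma A.1.** *Let $A,A',D,D'\succ0$ with $\operatorname{rank}(A-A')+\operatorname{rank}(D-D')\le k$. If the eigenvalues of $(MA'M^\top,D')$ lie in $[e^{-R},e^R]$, then*
$$\Psi(A,D)\ge\Psi(A',D')-2kR .$$

*Proof.* The number of eigenvalues of $(MAM^\top,D)$ that are at most $x$ is the number of nonpositive eigenvalues of $MAM^\top-xD$. So the counting functions of the two pairs differ by at most $k$. The function $\min(f_n,R)$ has total variation $2R$ and is at most $f_n$. By (2.2), it equals $f_n$ on $[e^{-R},e^R]$. Integration by parts gives the claim. ∎

**Lemma A.2.** *Assume [S]. Let $Z$ be $X/\sqrt{n_1}$, $Y/\sqrt{n_2}$ or $[MX,Y]/\sqrt n$. Let $g$ be smooth on $[0,\infty)$ and constant near $0$ and near $\infty$. There are constants $m_n$ such that, for every $\varepsilon>0$,*
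$$\mathbb P\big(|\operatorname{tr}g(ZZ^\top)-m_n|>\varepsilon p\big)\le e^{-c_\varepsilon p\log p}.$$

*Proof.* Form $\hat Z$ by setting to zero the entries of $X$ and $Y$ that exceed $n^{1/3}$ in absolute value. For fixed $\varepsilon'>0$, there are more than $\varepsilon'p$ such entries with probability at most $(Cn^{-1/3}/\varepsilon')^{\varepsilon'p}$. Otherwise the rank inequality shows that the trace changes by at most $C\varepsilon'p$.

For $\hat Z$ we follow [10]. The function $s\mapsto g(s^2)$ is a difference of two even convex Lipschitz functions. Hence $\operatorname{tr}g(\hat Z\hat Z^\top)$ is a difference of two convex $C$-Lipschitz functions of the truncated entries. By (F1), it is within $\varepsilon p/2$ of a constant, except with probability $8e^{-c\varepsilon^2p^{4/3}}$. ∎

**Lemma A.3.** *Let $x\in\mathbb R^n$ have independent standardized coordinates with $\mathbb E|x_j|^\alpha\le K$. For all $u,L>0$ there is $\zeta>0$ such that, uniformly over these laws and over complex matrices with $\|A\|\le1$,*
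$$\mathbb P\Big(\max_j|x_j|\le\zeta\sqrt n,\ \ |x^\top Ax-\operatorname{tr}A|>un\Big)\le n^{-L}.$$

*Proof.* Write $x=x'+x''$, where $x'_j=x_j1\{|x_j|\le n^{1/3}\}$. Then $\mathbb E\,x'^\top Ax'=\operatorname{tr}A+o(n)$. The symmetric part of $A$ is a combination of four real positive semidefinite matrices $A_k$ of norm at most 1. Apply (F1) to $|A_k^{1/2}x'|$ and to $|x'|$. Outside an event of probability $e^{-cn^{1/3}}$, we get
$$|x'^\top Ax'-\operatorname{tr}A|\le un/2,\qquad |x'|^2\le2n .$$

The vector $x''$ has at least $m$ nonzero coordinates with probability at most $(Kn^{-1/3})^m$. Fix $m>3L+3$. If $x''$ has fewer, and $\max_j|x_j|\le\zeta\sqrt n$, then $|x''|\le\zeta\sqrt{mn}$. For small $\zeta$, adding $x''$ changes the quadratic form by less than $un/2$. ∎

### A.3 Proof of Theorem 3.1

Let $\psi=1-\varphi$ be the acceptance probability, so that $\mathbb E_{P_0}\psi\ge1-\gamma$.

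**Step 1. The acceptance region is not too small.** Order the eigenvalues and put $u_i=w_1\lambda_i/(w_1\lambda_i+w_2)$. Under $P_0$, the density on the simplex $0<u_1<\dots<u_p<1$ is [13, Section 3.3]
$$q(u)\propto\prod_iu_i^{(n_1-p-1)/2}(1-u_i)^{(n_2-p-1)/2}\prod_{i<j}(u_j-u_i).$$
This is a product of nonnegative powers of positive affine functions, with total exponent $d=p(n-p-3)/2$. So $q^{1/d}$ is concave.

Shrink the simplex by the factor $1/d$ towards a maximizer of $q$. The resulting set has volume $d^{-p}/p!$, and on it $q\ge(1-1/d)^d\max q\ge\frac14\max q$. Hence
$$\max q\le4d^pp!\le e^{Cp\log p}.$$

Each of the $p+1$ gaps $u_1,u_2-u_1,\dots,1-u_p$ has a density on $[0,1]$ whose $(d+p-1)$-th root is concave, by the Borell–Brascamp–Lieb inequality [6]. Such a density is at most $d+p$. So all gaps are at least $n^{-4}$ with probability $1-o(1)$.

Let $\mathcal G$ be this set of configurations, written in the coordinates $\sigma_i=\sqrt{\lambda_i}$. Since $du_i/d\sigma_i\le C$,
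$$\int_{\mathcal G}\psi\,d\sigma\ge e^{-Cp\log p}.\tag{A.1}$$
On $\mathcal G$ we have $\sigma_1\ge n^{-5}$, $\sigma_{i+1}-\sigma_i\ge n^{-5}$ and $\sigma_p\le n^3$.

**Step 2. Large diagonal entries produce every point of $\mathcal G$.** Put $R=n^{12}$. Consider the event that all off-diagonal entries of $X$ and $Y$ are at most $n$ in absolute value, and all $Y_{ii}\in[R,R+1]$. By [S], it has probability at least $e^{-Cp\log p}$. Condition on these entries, and set
$$x_i=\sqrt{t_in_2/n_1}\;X_{ii}/R .$$
The $x_i$ are independent, with densities at least $n^{-C}$ on $[0,2n^3]$.

The vector $\sigma=\sigma(x)$ consists of the ordered singular values of
$$S_2^{-1/2}MX/\sqrt{n_1}=B\big([\operatorname{diag}x,\,0]+E\big),$$
where $B=R(YY^\top)^{-1/2}$ and $E$ do not depend on $x$, and $\|B-I\|+\|E\|\le Cn^{-10}$. By Mirsky's inequality, $x\mapsto\sigma(x)$ is 2-Lipschitz. By Weyl's inequality, $\|\sigma(x)-x\|_\infty\le Cn^{-7}$ for every increasing $x\in[0,2n^3]^p$.

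Fix $\sigma^*\in\mathcal G$. The cube $\|x-\sigma^*\|_\infty\le n^{-6}$ consists of such increasing vectors, and $x\mapsto\sigma^*+x-\sigma(x)$ maps it into itself. Brouwer's theorem gives a point of the cube with $\sigma(x)=\sigma^*$. The area formula now yields
$$\int_{[0,2n^3]^p}\psi(\sigma(x))\,dx\ge2^{-p}\int_{\mathcal G}\psi\,d\sigma .$$
Combine this with (A.1), the lower bound on the densities of the $x_i$, and the probability of the conditioning event. ∎

### A.4 Proof of Theorem 3.2

Part (iii) follows from (i) and (ii).

#### A.4.1 The lower bound (ii)

We may assume $r\ge1$ and $T=\operatorname{diag}(\tau_1I_{r_1},\tau_2I_{r_2},I)$, with empty blocks omitted.

**Step 1. An exact representation of the null law.** Let $G,G'$ be independent standard Gaussian matrices, and consider
$$X=G+\begin{pmatrix}A_1\\0\\0\end{pmatrix},\qquad Y=G'+\begin{pmatrix}0\\A_2\\0\end{pmatrix},$$
where $A_i$ is a deterministic $r_i\times n_i$ matrix. The Fisher eigenvalues are unchanged by separate orthogonal transformations of $X$ and $Y$ on the right. They are also unchanged by a common orthogonal transformation $\operatorname{diag}(O_1,O_2,I)$ on the left, since it commutes with $T$. Their law therefore depends only on the vector $s\in\mathbb R^r$ listing the ordered singular values of $A_1$ and then those of $A_2$. Call this law $Q_s$. Taking both $A_i$ diagonal and using data processing gives
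$$\mathrm{KL}(Q_s\|Q_{s'})\le\tfrac12|s-s'|^2 .$$

Now let $A_1$ and $A_2$ have independent centered Gaussian entries, of variances $1/\tau_1-1$ and $\tau_2-1$ respectively. The columns of $MX$ and of $Y$ then have the same covariance $\operatorname{diag}(I,\tau_2I,I)$. Hence $\mathbb E\,Q_s=P_0$.

Put $\bar s=\mathbb Es$, so that $\bar s_j\le C\sqrt n$. Each singular value is a 1-Lipschitz function of its matrix, so the Gaussian Poincaré inequality gives $\mathbb E|s-\bar s|^2\le Cp$. By convexity, $\mathrm{KL}(P_0\|Q_{\bar s})\le Cp$. By (F4), every test of Gaussian size at most $\gamma$ accepts under $Q_{\bar s}$ with probability at least $e^{-Cp}$.

**Step 2. A population that contains $Q_{\bar s}$.** Let all entries be independent copies of
$$\xi+\chi\,\epsilon\,\bar s_J,$$
divided by its standard deviation. Here $\xi$ is standard normal, $\epsilon$ is a uniform sign, $J$ is uniform on $\{1,\dots,r\}$, and $\chi$ is Bernoulli with mean $\varpi=\kappa n^{-\alpha/2}$. These four variables are independent.

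The standard deviation is at least 1, and it cancels in $F$. The $\alpha$-th absolute moment is at most $\mathbb E|\xi|^\alpha+C\kappa$. So this population belongs to $\mathcal P$ when $\kappa$ is a small constant.

Consider the event that the entries with $\chi=1$ are exactly the following:

- one in each row of the first block of $X$, in distinct columns, with labels $J$ forming a permutation of $1,\dots,r_1$;
- one in each row of the second block of $Y$, in distinct columns, with labels forming a permutation of $r_1+1,\dots,r$.

Given this event, the eigenvalues have law $Q_{\bar s}$. The event has probability at least
$$(n_1-p)^{r_1}(n_2-p)^{r_2}\,\varpi^r(1-\varpi)^{pn}\,\frac{r_1!\,r_2!}{r^r}\ \ge\ e^{-Cp}\,p^{-(\alpha/2-1)r}.$$
Together with Step 1, this proves (ii). ∎

#### A.4.2 The upper bound (i)

Every sequence of members of $\mathcal P$ satisfies the Lindeberg condition. Under $H_0$ the empirical distribution therefore converges to $U_0$ in probability [2, Theorems 3.10 and 4.1]. As the sequence is arbitrary, the convergence is uniform over $\mathcal P$. Since $U_0$ is continuous, we can choose $\delta_n\to0$ so slowly that the size of (3.1) tends to zero.

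We show that acceptance requires a large entry in nearly every row with $t_i\notin[\theta_-,\theta_+]$.

**Step 1. Choice of two spectral parameters.** Let $a,b,\omega$ be the functions of Section 2 for $H=\delta_1$. Equation (2.1) gives
$$\omega^2-\big(1-y_1+(1-y_2)z\big)\omega+z=0,\qquad a=\frac{\omega-1+y_1}{\omega-1}.$$
These identities extend to real $z$ outside the support of $U_0$. At $z=\theta_\pm^2$, the quadratic has the double root $\theta_\pm$. Since $\theta_+>1$ and $\theta_-=(1-y_1)/(1+h)$, the function $a$ has a positive limit at both edges. Note also that $ta-zb=a(t-\omega)$.

Fix $\nu>0$. Call row $i$ *low* if $t_i<\theta_--\nu$, and *high* if $t_i>\theta_++\nu$. Choose $x_-<\theta_-^2$ and $x_+>\theta_+^2$ close to the edges, and then $\eta>0$ small. With $z_\pm=x_\pm+\mathrm i\eta$, there is $u>0$ such that
$$\begin{aligned}\operatorname{Re}\{t_ia(z_-)-z_-b(z_-)\}&\le-3u\quad\text{for low rows},\\ \operatorname{Re}\{t_ia(z_+)-z_+b(z_+)\}&\ge3u\quad\ \ \text{ for high rows}.\end{aligned}\tag{A.2}$$
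Let $W$ be a standard Cauchy variable. We take $\eta$ small enough that also
$$\mathbb P(x_-+\eta W\ge\theta_-^2)\le\tfrac18,\qquad\mathbb P(x_++\eta W\le\theta_+^2)\le\tfrac18 .\tag{A.3}$$

**Step 2. The effect of adding one row.** Let $z=x+\mathrm i\eta$ be one of $z_\pm$, and put
$$Z=\big[MX/\sqrt{n_1},\ Y/\sqrt{n_2}\big],\qquad D=\operatorname{diag}(I_{n_1},-zI_{n_2}).$$
The rows of $Z$ are independent because $M$ is diagonal. For a set $J$ of rows, let $\lambda^J_j$ be the Fisher eigenvalues computed from these rows, and let $N_J$ be their counting function. Put
$$\Theta_J=\mathbb E_WN_J(x+\eta W)=-\frac1\pi\sum_j\arg(\lambda_j^J-z).$$

For $i\notin J$, interlacing gives $0\le N_{J\cup\{i\}}-N_J\le1$. So the increment $d_i=\Theta_{J\cup\{i\}}-\Theta_J$ lies in $[0,1]$. The ratio
$$\rho_i=\frac{\det(Z_{J\cup\{i\}}DZ_{J\cup\{i\}}^\top)}{\det(Z_JDZ_J^\top)}$$
equals $|\rho_i|e^{-\mathrm i\pi d_i}$. Therefore
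$$\operatorname{Re}\rho_i<0\iff d_i>\tfrac12,\qquad\operatorname{Re}\rho_i>0\iff d_i<\tfrac12.\tag{A.4}$$

Let $Z_i$ be row $i$. The Schur complement formula and simultaneous diagonalization give $\rho_i=Z_i\Gamma_JZ_i^\top$, with
$$\Gamma_J=D-\sum_j\frac{Dv_jv_j^\top D}{\lambda_j^J-z}.$$
The vectors $v_j\in\mathbb R^{n_1}\oplus\mathbb R^{n_2}$ are orthogonal, and their two components have squared norms $\lambda^J_j$ and 1. Hence $\|\Gamma_J\|\le C_z$ deterministically. With $e_J=\sum_j\lambda_j^J/(z-\lambda_j^J)$, the traces of the two diagonal blocks of $\Gamma_J$ give
$$\mathbb E(\rho_i\mid Z_J)=t_i\Big(1+\frac{e_J}{n_1}\Big)-z\Big(1-\frac{|J|+e_J}{n_2}\Big).$$

Call $J$ *regular* if $\sup_{x'}|N_J(x')/p-U_0((0,x'])|\le2\varepsilon$. The function $\lambda\mapsto\lambda/(z-\lambda)$ has bounded variation. So for all sufficiently small $\varepsilon>0$ and every regular $J$,
$$\big|\mathbb E(\rho_i\mid Z_J)-\{t_ia(z)-zb(z)\}\big|\le u.\tag{A.5}$$

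Fix such an $\varepsilon$, and fix $L>0$. Call a row *clean* if its entries in $X$ and $Y$ are all at most $\zeta\sqrt n$ in absolute value. By Lemma A.3, we can choose $\zeta$ so that
$$\mathbb P\big(\text{row $i$ is clean},\ |\rho_i-\mathbb E(\rho_i\mid Z_J)|>u\ \big|\ Z_J\big)\le n^{-L}.\tag{A.6}$$

**Step 3. Many clean rows force rejection.** Fix a set $I$ of $k=\lceil\varepsilon p\rceil$ low rows, and take $z=z_-$. Start from $I^c$ and add the rows of $I$ in increasing order.

Suppose the test accepts. By interlacing, every intermediate set is regular. The full matrix has at most $\delta_np$ eigenvalues below $\theta_-^2$, so (A.3) gives
$$\sum_{i\in I}d_i\le\delta_np+k/8\le k/4 .$$
Thus at least $k/2$ rows of $I$ have $d_i\le\frac12$. By (A.2), (A.4) and (A.5), each of these rows satisfies $|\rho_i-\mathbb E(\rho_i\mid Z_J)|>u$. Successive conditioning and (A.6) give
$$\mathbb P(\text{the test accepts and all rows of $I$ are clean})\le2^kn^{-Lk/2}.$$

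The same bound holds for a set of high rows. In that case we use $z_+$, replace $d_i$ by $1-d_i$, and count eigenvalues above $\theta_+^2$.

**Step 4. Conclusion.** Let $r'$ be the number of rows that are low or high. Each row fails to be clean with probability at most $K\zeta^{-\alpha}n^{1-\alpha/2}$, independently of the others. If there are fewer than $k$ clean rows of each kind, then at least $r'-2k$ rows are not clean. Hence
$$\mathbb P(\text{accept})\le2^p\big(K\zeta^{-\alpha}n^{1-\alpha/2}\big)^{r'-2k}+2\cdot4^pn^{-Lk/2}.$$
Take $L=\alpha/\varepsilon$. By [B], $\liminf r'/p\ge H(\mathbb R\setminus[\theta_--\nu,\theta_++\nu])$. Let $p\to\infty$, then $\varepsilon\to0$, and finally $\nu\to0$. ∎

### A.5 Proof of Proposition 4.1

If $H$ is a point mass, then $\Delta_H=0$ and the claim follows from $\Psi\ge0$. Assume that $H$ is not a point mass. Fix $A$ and $D$, and let $\mathcal E$ be the event in the proposition. No constant below depends on $A$ or $D$.

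**Step 1. A linear lower bound.** Let $\theta$ minimize $\sum_if_n(\theta t_i)$. The minimum is $p(\Delta_H+o(1))$. Put
$$G=w_1\theta T(w_1\theta T+w_2I)^{-1}-w_1I .$$
Then $\|G\|\le1$, and the first-order condition for $\theta$ gives $\operatorname{tr}G=0$.

For any $A',D'\succ0$, the Cauchy–Binet formula writes
$$\det\big(w_1\theta M(A'/\theta)^sM+w_2(D')^s\big)$$
as a nonnegative combination of exponentials in $s$. Its logarithm is therefore convex in $s$. This is the argument behind the Ball–Barthe inequality [3]. Comparing the value at $s=1$ with the tangent at $s=0$, and using $\operatorname{tr}G=0$, we obtain
$$\Psi(A',D')\ge\sum_if_n(\theta t_i)+\operatorname{tr}G(\log A'-\log D').\tag{A.7}$$

The last term has mean zero over $O$. If $\|\log A'-\log D'\|\le R$, it is a $2R\sqrt p$-Lipschitz function of $O$. By (F2),
$$\mathbb P_O\big(\Psi(A',D')\le p(\Delta_H-\varepsilon/2)\big)\le2e^{-c\varepsilon^2p^2/R^2}.\tag{A.8}$$
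The remaining steps reduce the general case to a bounded $R$.

**Step 2. Ill-conditioning makes $\Psi$ large.** Let $M_0=M-p^{-1}(\operatorname{tr}M)I$. For unit vectors $v,w$, orthogonal invariance gives
$$\mathbb E(w^\top Mv)^2\ge\mathbb E(w^\top M_0v)^2=\frac{1+(1-2/p)\langle v,w\rangle^2}{(p-1)(p+2)}\operatorname{tr}M_0^2\ge\frac cp .$$
The last inequality holds because $H$ is not a point mass.

Let $P,Q$ be deterministic orthogonal projections, where $P$ has rank $k\in[\delta p,p/2]$ and $Q$ has rank at least $p/2$. Then $\mathbb E\|PMQ\|_F^2\ge ck/2$, and $\|PMQ\|_F^2$ is a $C\sqrt p$-Lipschitz function of $O$. By (F2), it is at least $ck/4$, except with probability $e^{-c_\delta p^2}$. The matrix $PMQ$ has rank at most $k$ and bounded norm. It then has at least $c_1k$ singular values not smaller than $c_1$, where $c_1\in(0,1)$ does not depend on $\delta$. The same holds with $M^{-1}$ in place of $M$.

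Let $a_k^+$ and $a_k^-$ be the $k$-th largest and $k$-th smallest eigenvalues of $A$, and let $m_A$ be a median eigenvalue. Define $d_k^\pm$ and $m_D$ in the same way. Let $\xi_1\ge\dots\ge\xi_p$ be the numbers $|\log\lambda_i|$ for the pair $(MAM,D)$.

Take $P$ to project on the top $k$ eigenvectors of $A$, and $Q$ on the eigenvectors of $D$ with eigenvalue at most $m_D$. On a subspace of dimension at least $c_1k$, we then have
$$\frac{v^\top MAMv}{v^\top Dv}\ge\frac{c_1^2a_k^+}{m_D}.$$
The minimax principle gives $\log(a_k^+/m_D)\le\xi_{\lceil c_1k\rceil}+C$.

The pairs
$$(M^{-1}DM^{-1},A),\qquad(M^{-1}A^{-1}M^{-1},D^{-1}),\qquad(MD^{-1}M,A^{-1})$$
have the same $\xi_i$. They give the same bound for $\log(d_k^+/m_A)$, $\log(m_D/a_k^-)$ and $\log(m_A/d_k^-)$. Since $m_A\le a_k^+$ and $m_D\le d_k^+$, it follows that
$$s_k:=\max\Big\{\log\frac{a_k^+}{d_k^-},\ \log\frac{d_k^+}{a_k^-}\Big\}\le3\xi_{\lceil c_1k\rceil}+C,\tag{A.9}$$
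except with probability $4e^{-c_\delta p^2}$. The number $s_k$ is nonnegative and does not depend on $O$.

**Step 3. Choice of a truncation level.** Fix a large integer $J$, and put $k_j=\lceil2^{-j}p\rceil$. On $\mathcal E$, (2.2) gives $\sum_i\xi_i\le Cp$. The $\xi_i$ decrease, and $\lceil c_1k_j\rceil-\lceil c_1k_{j+1}\rceil\ge c_1k_j/3$ for $j\le2J$ and large $p$. So if $\mathcal E$ occurs and (A.9) holds for $k_{J+1},\dots,k_{2J}$, then
$$\sum_{j=J+1}^{2J}k_js_{k_j}\le C_2\,p,\tag{A.10}$$
where $C_2$ does not depend on $J$.

Condition (A.10) is deterministic. If it fails, then $\mathbb P_O(\mathcal E)\le e^{-cp^2}$ by Step 2. If it holds, choose $k=k_j$ with $J<j\le2J$ and $ks_k\le C_2p/J$. Then $s_k\le C_24^J$.

Obtain $A'$ by clipping the eigenvalues of $A$ to $[a_k^-,a_k^+]$, and $D'$ by clipping those of $D$ to $[d_k^-,d_k^+]$. The total rank of the change is at most $4k$, and $\|\log A'-\log D'\|\le s_k$. The eigenvalues of $(MA'M,D')$ have logarithms bounded by $s_k+C$. Lemma A.1 gives
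$$\Psi(A,D)\ge\Psi(A',D')-8k(s_k+C)\ge\Psi(A',D')-\varepsilon p/2,$$
provided $J$ is large in terms of $\varepsilon$. Now apply (A.8) with $R=C_24^J$. ∎

### A.6 Proof of Theorem 4.1

**Upper bound in (i).** Choose a compact interval $\mathcal I\subset(0,\infty)$ whose interior contains both Marchenko–Pastur supports. Let $S_i'$ be $S_i$ with its eigenvalues clipped to $\mathcal I$. By [B], the spectra of $S_1'$, $S_2'$ and $w_1MS_1'M^\top+w_2S_2'$ lie in a fixed compact subinterval of $(0,\infty)$. Choose $g$ as in Lemma A.2 and equal to $\log$ on that interval. Define
$$\Psi_g(A,D)=\operatorname{tr}g(w_1MAM^\top+w_2D)-w_1\operatorname{tr}g(A)-w_2\operatorname{tr}g(D)-w_1\log\det T .$$

By (F3) and the convergence to $U_H$, we have $\Psi_g(S_1,S_2)/p\to\ell_H$ in probability. Apply Lemma A.2 to $g$. Apply it also to a smooth nonnegative function that vanishes near the two supports and equals 1 outside $\mathcal I$. Except with probability $e^{-c_\varepsilon p\log p}$, we get
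$$\Psi_g(S_1,S_2)\ge p(\ell_H-\varepsilon),\qquad\operatorname{rank}(S_i-S_i')\le\varepsilon p .$$
On this event, Lemma A.1 and the rank inequality give
$$L_n\ge\Psi(S_1',S_2')-C\varepsilon p=\Psi_g(S_1',S_2')-C\varepsilon p\ge p(\ell_H-C'\varepsilon).$$
By Proposition 2.1, this exceeds $q_n$ when $\varepsilon$ is small.

**Lower bound in (i).** Let $\tilde P$ be the law under which
$$MX=G+R\sqrt{n_1}\,[I,0],\qquad Y=G'+R\sqrt{n_2}\,[I,0],$$
where $G,G'$ are independent standard Gaussian matrices and $R$ is a large constant. By (F3), with $\tilde P$-probability tending to one, all $\lambda_i$ equal $1+O(1/R)$ and the test accepts.

The differential entropy of $\tilde P$ is at least $-Cp^2$. By [S], minus the logarithm of the true density is at most $C(p^2+\|X\|_F^2+\|Y\|_F^2)$, which has $\tilde P$-mean $O(p^2)$. The divergence of $\tilde P$ from the true law is thus $O(p^2)$, and (F4) gives $\beta_n\ge e^{-Cp^2}$.

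**Part (ii).** If $M$ is diagonal, put $\vartheta_i=1/t_i$. Otherwise let all $\vartheta_i$ equal the minimizer in the definition of $\Delta_H$. In both cases
$$\limsup_{p\to\infty}\ p^{-1}\Psi(\operatorname{diag}\vartheta,I)<\ell_0 .\tag{A.11}$$

Given injections $\pi_j:\{1,\dots,p\}\to\{1,\dots,n_j\}$ for $j=1,2$, consider the following event. For every $i$,
$$\frac{X_{i,\pi_1(i)}}{\sqrt{n_1}}\in\big[R\sqrt{\vartheta_i},\,R\sqrt{\vartheta_i}+1\big],\qquad\frac{Y_{i,\pi_2(i)}}{\sqrt{n_2}}\in[R,R+1].$$
In addition, once these $2p$ entries are set to zero, the matrices $X/\sqrt{n_1}$ and $Y/\sqrt{n_2}$ have norm at most 4.

The additional condition is independent of the $2p$ entries. It has probability at least $\frac12$ by (F3), because zeroing entries in distinct rows and columns at most doubles the norm. By [S], the event therefore has probability at least $\frac12(c_Rn^{-\alpha/2})^{2p}$.

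On this event, the $\lambda_i$ are within factors $1+O(1/R)$ of the eigenvalues of $M\operatorname{diag}(\vartheta)M^\top$. For a large fixed $R$, (A.11) shows that the test accepts. For such $R$, the events for different pairs $(\pi_1,\pi_2)$ are disjoint. There are at least $(p!)^2$ pairs, so
$$\beta_n\ge\tfrac12(p!)^2(c_Rn^{-\alpha/2})^{2p}\ge\exp\{-(\alpha-2)p\log p-Cp\}.$$

**Part (iii).** Take $\varepsilon=(\Delta_H-\ell_0)/2$, and let $O$ be Haar distributed and independent of $(X,Y)$. Proposition 4.1, applied conditionally on $(S_1,S_2)$, gives $\mathbb E_O\beta_n\le e^{-cp^2}$. Markov's inequality gives the claim with $c/2$ in place of $c$. ∎
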